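\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\dev}{\operatorname{dev}}
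\newcommand{\res}{\operatorname{res}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf Robust Tensor Completion Without Knowing the Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovery guarantees for the transformed tensor singular value decomposition (SVD) assume that the unitary transform which makes the tensor low-rank is given. We construct a tensor norm that is computable by semidefinite programming and refers to no transform, and we use it for robust tensor completion. Any fraction below one half of the observed entries may be corrupted, at random positions and by arbitrary values. For $n\times n\times n$ tensors, one convex program approximately recovers \emph{every} tensor that has tubal rank $r$ under \emph{some} unitary transform from about $n^{5/2}\sqrt r$ entries, with no further assumption on the tensor. Under deterministic incoherence and separation conditions, the same program recovers the tensor, the corruptions and the transform exactly. We prove that these conditions hold with high probability after a small random perturbation of the factors of any bounded incoherent tensor. The tubal rank may be as large as $n$ divided by a power of $\log n$.
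\end{abstract}

\section{Introduction}

Videos, hyperspectral images and other third-order arrays are often both incomplete and grossly corrupted. For matrices, the two defects can be repaired together by minimizing a nuclear norm plus an $\ell_1$-norm \cite{CLMW}. For tensors one must first choose a notion of rank. A successful choice is the tubal rank of Kilmer and Martin \cite{KM}, the largest rank of a frontal slice after a Fourier transform along the third dimension. Jiang and Ng \cite{JN} studied robust completion for this rank.

Kernfeld et al.\ \cite{KKA} replaced the Fourier transform by a general invertible one. Song, Ng and Zhang \cite{SNZ} observed that a well-chosen unitary transform $\bPhi$ can lower the tubal rank considerably. They gave an exact recovery theorem for robust completion with the transformed tubal nuclear norm (TTNN), and later a sample bound in terms of the multi-rank \cite{SNZ2}. In these theorems $\bPhi$ is given. The best experimental results of \cite{SNZ}, however, use a transform computed from the damaged data, through the SVD of an unfolding of a preliminary estimate. Kong et al.\ \cite{KLL} learn the transform by variance maximization or manifold optimization, and Newman and Keegan \cite{NK} learn it by variable projection. The fully observed problem is closely related to finding a low-rank basis of a matrix subspace \cite{NSU}. To our knowledge, none of these methods is known to recover a tensor from incomplete and corrupted entries when the transform is not supplied.

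One could ignore the transform and use the CANDECOMP/PARAFAC (CP) rank. An $n\times n\times n$ tensor of CP rank $R$ can be completed in polynomial time from about $Rn^{3/2}$ entries. The completion is approximate for incoherent or random components \cite{BM,MS}, and exact for orthogonal or random components \cite{PS,KP}. Tubal rank $r$ only gives $R\le rn$. The resulting bound $rn^{5/2}$ exceeds the size of the tensor once $r>\sqrt n$.

In this paper we show that robust tensor completion does not require the transform. Although the set of tensors having low tubal rank under some transform is far from convex, one convex program serves all unitary transforms at once. Our contributions are as follows.
(i) We define a transform-free norm by a semidefinite program of polynomial size. Used in place of the TTNN, it approximately recovers every tensor of low transformed tubal rank (Theorem \ref{thm:all}). In the cubic case it needs about $n^{5/2}\sqrt r$ entries, which is nontrivial for $r$ nearly as large as $n$.
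(ii) Under deterministic conditions on the tensor, the same program is exact, is stable under dense noise, and returns the transform (Theorem \ref{thm:exact}). It tolerates every corruption probability below $1/2$, and the corrupted values may be chosen after the sample is seen.
(iii) These conditions hold in a smoothed model, where an arbitrary bounded incoherent tensor has its factors slightly perturbed (Theorem \ref{thm:smooth}).

We use several existing ideas. For a single slice our norm is the spectral $k$-support norm \cite{AFS,MPS}, and modeling rank by projection variables appears in \cite{BCP}. The analysis of sum-of-squares relaxations by Rademacher complexity is due to Barak and Moitra \cite{BM}. Fourth moments of singular values were used to unmix matrices by Wu and Nadakuditi \cite{WN}. We use the contraction principle as it is used for sampling subspaces of $\ell_1$ \cite{Tal,CP}, and smoothed tensor models go back to \cite{BCMV}. The main new steps are a description of subgradients of the norm (Lemma \ref{lem:subgrad}) and a bounded-degree certificate that identifies the transform even when $r$ is large (Appendix D).

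The paper is organized as follows. Section \ref{sec:norm} introduces the norm. Section \ref{sec:rec} states the recovery results and the algorithm, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\subsection{Notation and Preliminaries}

Tensors lie in $\C^{n_1\times n_2\times n_3}$, and we put
\[
N=n_1n_2n_3,\qquad n=\max\{n_1,n_2,n_3\},\qquad m=\min\{n_1,n_2\}.
\]
Throughout, $n$ exceeds an absolute constant and $1\le r\le m$. Inner products are conjugate-linear in the first argument. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The $k$-th frontal slice of $\cA$ is $\cA^{(k)}$. For $w\in\C^{n_3}$ we write
\[
\cA(w)=\sum_k w_k\cA^{(k)},
\]
and $M\otimes w$ is the tensor with frontal slices $w_kM$. Thus $\ip{\cA}{M\otimes\bar w}=\ip{\cA(w)}{M}$.

Let $\bPhi$ be a unitary matrix with rows $\phi_1^T,\dots,\phi_{n_3}^T$. The transformed slices of $\cA$ are the matrices $\cA(\phi_l)$, and $\cA=\sum_l\cA(\phi_l)\otimes\bar\phi_l$. The \emph{tubal rank of $\cA$ under $\bPhi$} is the largest rank of a transformed slice \cite{SNZ}.

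\section{A Transform-Free Tensor Norm}\label{sec:norm}

We regard one row of the transform, and the column space of the corresponding slice, as unknowns. They are a vector $w\in\C^{n_3}$ and a Hermitian matrix $P\in\C^{n_1\times n_1}$, subject to
\begin{equation}\label{eq:con}
\|w\|^2=1,\qquad P^2=P,\qquad \tr P=r.
\end{equation}
By a polynomial we mean a polynomial in the real coordinates of $(w,P)$. For real polynomials we write $f\preceq g$ if $g-f$ is a sum of squares plus a sum of polynomial multiples of the constraints \eqref{eq:con}, with every term of degree at most $12$. Within this degree bound, such inequalities can be added and multiplied by sums of squares. Identities between polynomials are understood modulo \eqref{eq:con}.

\begin{definition}
A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomials of degree at most $12$ such that $\pE1=1$ and $\pE f\ge0$ whenever $f\succeq0$. It is \emph{isotropic} if $n_3\pE[ww^H]=I$. Its associated operator on tensors is
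\[
\sP\cY=n_3\,\pE\big[P\cY(w)\otimes\bar w\big].
\]
\end{definition}

Pseudo-expectations satisfy the Cauchy--Schwarz inequality. They form a compact convex set described by a semidefinite program of size $n^{O(1)}$. Every probability distribution on the solutions of \eqref{eq:con} gives one.

\begin{definition}
The \emph{transform-free norm} with parameter $r$ is given by
\begin{equation}\label{eq:TF}
\|\cA\|_{\TF}^2=\min\big\{\ip{\cY}{\sP\cY}:\ \pE\text{ is isotropic},\ \sP\cY=\cA\big\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:norm}
The function $\|\cdot\|_{\TF}$ is a norm, and $\|\cA\|_{\TF}\ge\|\cA\|_F$. Equality holds if $\cA$ has tubal rank at most $r$ under some unitary transform.
\end{lemma}

The proof is in Appendix A.

\section{Recovery Results by the Transform-Free Norm}\label{sec:rec}

Each entry is observed independently with probability $\rho$, and each observed entry is corrupted independently with probability $\gamma<1/2$. Let $\Omega$ be the observed set, $\Lambda\subset\Omega$ its corrupted part, and $\Gamma=\Omega\setminus\Lambda$. We are given $\cP_\Omega(\cX)$, the restriction to $\Omega$ of
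\[
\cX=\cL_0+\cE_0+\cZ .
\]
Here $\cL_0$ has tubal rank at most $r$ under an unknown unitary transform, and $\cE_0$ is supported on $\Lambda$. The tensor $\cZ$ accounts for dense noise and for departure from the low-rank model. We solve
\begin{equation}\label{eq:prog}
\min_{\cL,\cE}\ \|\cL\|_{\TF}+\lambda\|\cE\|_1\quad\text{s.t.}\quad\cP_\Omega(\cL+\cE)=\cP_\Omega(\cX).
\end{equation}
For a parameter $\Theta\ge1$, set
\begin{equation}\label{eq:par}
\delta=1-2\gamma,\qquad \rho_0=\frac{rn}{n_1n_2},\qquad \rho_*=\min\{\sqrt{\rho_0},\ \sqrt{n_3}\,\rho_0\},\qquad \lambda=\frac1{\Theta\sqrt{\rho\rho_*N}}.
\end{equation}
When $n_3\le\max\{n_1,n_2\}$, the number $\rho_0N$ is the order of the number of degrees of freedom. We assume throughout that $\rho_0\le\rho\le1$. Our first result needs no incoherence, conditioning or uniqueness of the transform.

\begin{theorem}\label{thm:all}
There is an absolute constant $C_1$ such that, if $\Theta\ge(\log n)^{C_1}$, the following holds with probability at least $1-n^{-10}$. For all $\cL_0$ of tubal rank at most $r$ under some unitary transform, all $\cE_0$ supported on $\Lambda$ and all $\cZ$, every solution $\widehat\cL$ of \eqref{eq:prog} satisfies
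\[
\frac{\|\widehat\cL-\cL_0\|_1}{N}\le\frac{2\Theta}{\delta}\sqrt{\frac{\rho_*}{\rho}}\,\frac{\|\cL_0\|_F}{\sqrt N}+\frac2\delta\,\frac{\|\cP_\Gamma\cZ\|_1}{\rho N}.
\]
\end{theorem}

We turn to exact recovery. Suppose that the slices $M_l=\cL_0(\phi_l)$ have rank $r$, and let $P_l$ and $Q_l$ be the orthogonal projectors onto the ranges of $M_l$ and $M_l^H$. Define the polynomials
\[
z_l=\phi_l^Hw,\qquad p_l=|z_l|^2,\qquad v_l=w-z_l\phi_l,\qquad s_l=\|v_l\|^2=1-p_l,\qquad d_l=\|P-P_l\|_F^2,
\]
\[
\dev=\sum_lp_l\,(d_l+rs_l),\qquad \res=\|(I-P)\cL_0(w)\|_F^2 .
\]
The \emph{deviation} vanishes exactly at the pairs $(\phi_l,P_l)$, up to the phase of $w$. The \emph{residual} measures how far $P$ is from containing the column space of $\cL_0(w)$.

\begin{definition}\label{def:reg}
The tensor $\cL_0$ is \emph{$\mu$-regular under $\bPhi$}, where $\mu\ge1$, if its transformed slices have rank $r$ and, after $\cL_0$ is multiplied by a suitable positive number, for all $i,j,l$ and $v\in\C^{n_3}$,
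\begin{gather}
\|P_le_i\|^2\le\frac{\mu r}{n_1},\qquad\|Q_le_j\|^2\le\frac{\mu r}{n_2},\qquad\|\cL_0\|_\infty^2\le\frac{\mu r}{n_1n_2},\label{eq:inc}\\
\mu^{-1}r\|v\|^2\le\|\cL_0(v)\|_F^2\le\mu r\|v\|^2,\label{eq:frame}\\
\dev\preceq\mu\,\res.\label{eq:sep}
\end{gather}
\end{definition}

Condition \eqref{eq:inc} is incoherence, and \eqref{eq:frame} bounds the condition number of the mode-3 unfolding. The \emph{separation condition} \eqref{eq:sep} says that $\cL_0(w)$ is nearly of rank $r$ only when $w$ is near a row of $\bPhi$, and that this fact has a sum-of-squares proof. Some separation is necessary to identify $\bPhi$: if all slices share a column space, every transform gives tubal rank at most $r$. The conditions concern only the clean tensor and can be checked by semidefinite programming. Our main result is the following.

\begin{theorem}\label{thm:exact}
There is an absolute constant $C_2$ with the following property. Let $\cL_0$ be $\mu$-regular under $\bPhi$, and suppose that
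\begin{equation}\label{eq:rate}
\Theta\ge(\mu\log n)^{C_2},\qquad\rho\ge\frac{\Theta^4\rho_*}{(1-2\gamma)^2}.
\end{equation}
Then with probability at least $1-n^{-10}$, for all $\cE_0$ supported on $\Lambda$ and all $\cZ$, every solution of \eqref{eq:prog} satisfies
\[
\|\widehat\cL-\cL_0\|_1\le\frac4{\delta\rho}\|\cP_\Gamma\cZ\|_1 .
\]
On this event, if $\cZ=0$, then $(\cL_0,\cE_0)$ is the unique solution, and Algorithm \ref{alg} almost surely returns $\bPhi$ up to the order and the phases of its rows.
\end{theorem}

The next theorem shows that regularity is typical near any bounded incoherent tensor. It assumes only upper bounds on the starting tensor, whose slices may be rank-deficient, share singular spaces, or vanish.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $C_3$ with the following property. Let $\bPhi$ be any unitary matrix, $\mu_0\ge1$ and $0<\sigma\le1$. Let $U_l^0\in\C^{n_1\times r}$ and $V_l^0\in\C^{n_2\times r}$ have spectral norms at most $1$, and squared row norms at most $\mu_0r/n_1$ and $\mu_0r/n_2$, respectively. Suppose that $\cB=\sum_lU_l^0(V_l^0)^H\otimes\bar\phi_l$ satisfies
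\[
\|\cB\|_\infty^2\le\frac{\mu_0r}{n_1n_2},\qquad\|\cB(v)\|_F^2\le\mu_0r\|v\|^2\quad\text{for all }v.
\]
Let $B_l\in\R^{n_1\times r}$ and $G_l\in\R^{n_2\times r}$ be independent, with independent $N(0,1/n_1)$ and $N(0,1/n_2)$ entries, and set
\[
\cL_0=\sum_l(U_l^0+\sigma B_l)(V_l^0+\sigma G_l)^H\otimes\bar\phi_l,\qquad\kappa=\frac{\mu_0\log n}{\sigma}.
\]
If
\begin{equation}\label{eq:eps}
n_3\le\mu_0m\qquad\text{and}\qquad\epsilon:=\frac rm+\frac{n_3}{rm}\le\kappa^{-C_3},
\end{equation}
then $\cL_0$ is $\kappa^{C_3}$-regular under $\bPhi$ with probability at least $1-n^{-10}$.
\end{theorem}

Taking $\Theta$ to be a fixed large power of $\kappa$ in Theorems \ref{thm:exact} and \ref{thm:smooth} gives the following.

\begin{corollary}
There is an absolute constant $C$ such that the following holds in the model of Theorem \ref{thm:smooth} with $n_1=n_2=n_3=n$ and $\cZ=0$. If $r\ge\kappa^C$ and the expected number of observations is at least
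\[
\kappa^C(1-2\gamma)^{-2}\,n^{5/2}\sqrt r,
\]
then with probability at least $1-2n^{-10}$, Algorithm \ref{alg} recovers $\cL_0$ and $\cE_0$ exactly, and $\bPhi$ up to the order and the phases of its rows.
\end{corollary}

\begin{remark}
If $\rho$ and $\gamma$ are fixed and $n_3\le\max\{n_1,n_2\}$, then \eqref{eq:rate} allows $r$ up to $m/(\mu\log n)^{O(1)}$. Apart from the powers of $\mu$ and $\log n$, this is the range stated in \cite[Theorem 2]{SNZ} for a known transform. The restriction $\gamma<1/2$ is necessary. At $\gamma=1/2$, overwriting the corrupted entries of one tensor by those of another gives the same distribution of observations as the reverse.
\end{remark}

\begin{remark}
The SVD of the mode-3 unfolding need not find the transform, even from the complete clean tensor. Take $U_l^0=0$, $V_l^0=0$ and $rn_3\le m$ in Theorem \ref{thm:smooth}. The slices produced by this SVD are $\sum_lx_lM_l$, where $x$ is an eigenvector of the Gram matrix of the $M_l$. If some $x_l=0$, that matrix shares an eigenvalue with a principal submatrix of order $n_3-1$. This is a nontrivial polynomial condition on the factors, since the Gram matrix can be any real positive semidefinite matrix. Almost surely, then, all $x_l\neq0$ and the resulting tubal rank is $rn_3$ rather than $r$.
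\end{remark}

The proof of Theorem \ref{thm:exact} does not use a golfing scheme. The contraction principle reduces sampling and corruption together to a bound on $\ip{\cW}{\widehat\cL-\cL_0}$ for one sparse random sign tensor $\cW$. The tangential part of $\cW$ is entrywise small, and its normal part is absorbed by the subdifferential of the norm. Theorems \ref{thm:all}, \ref{thm:exact} and \ref{thm:smooth} are proved in Appendices B, C and D.

\subsection{Optimization Algorithm}

By a Schur complement, $\|\cL\|_{\TF}\le t$ holds if and only if some isotropic $\pE$ satisfies
\begin{equation}\label{eq:lmi}
\begin{pmatrix}t\sP&\operatorname{vec}\cL\\(\operatorname{vec}\cL)^H&t\end{pmatrix}\succeq0
\end{equation}
in the semidefinite order. This constraint is linear in $\cL$ and the functional $t\pE$. Hence \eqref{eq:prog} is a semidefinite program of size $n^{O(1)}$, with an exponent that does not depend on $r$. Inequality \eqref{eq:sharp} below also controls feasible points that are only nearly optimal.

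\begin{algorithm}[h]
\caption{Robust tensor completion with an unknown transform}\label{alg}
\textbf{Input:} $\Omega$, $\cP_\Omega(\cX)$, $r$, $\lambda$.\\
1: Minimize $t+\lambda\|\cP_\Omega(\cX-\cL)\|_1$ over $\cL$, $t$ and isotropic $\pE$, subject to \eqref{eq:lmi}.\\
2: Draw a standard complex Gaussian vector $g\in\C^{n_3}$.\\
3: Compute orthonormal eigenvectors $\hat\phi_1,\dots,\hat\phi_{n_3}$ of $\pE[\,|g^Hw|^2ww^H]$.\\
\textbf{Output:} $\cL$, $\cE=\cP_\Omega(\cX-\cL)$, and the matrix with rows $\hat\phi_l^T$.
\end{algorithm}

\section{Concluding Remarks}\label{sec:con}

We have shown that the choice of the transform can be made inside a convex program for robust tensor completion. The program is approximately correct for all tensors of low transformed tubal rank and exact for regular ones, and regularity is typical in the smoothed sense.

The results have limits. Exact recovery is proved for slices of a common known rank, and the sample bound depends polynomially on the conditioning. The rate $\rho_*$ exceeds the rate $\rho_0$ available for a known transform, and we do not prove that this loss is necessary. Finally, the semidefinite program is of polynomial size but too large for image data, and we report no experiments.

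\section*{Appendix A. Proof of Lemma \ref{lem:norm}}

For isotropic $\pE$ we have
\begin{equation}\label{eq:iso}
\ip{\cY}{\sP\cY}=n_3\pE\|P\cY(w)\|_F^2,\qquad\|\cY\|_F^2=n_3\pE\|\cY(w)\|_F^2 .
\end{equation}
Since $0\preceq\|P\cY(w)\|_F^2\preceq\|\cY(w)\|_F^2$, the operator $\sP$ is Hermitian with spectrum in $[0,1]$. Thus $\|\sP\cY\|_F^2\le\ip{\cY}{\sP\cY}$, which gives $\|\cA\|_F\le\|\cA\|_{\TF}$.

Independent uniformly distributed $w$ and $P$ give $\sP=(r/n_1)I$, so \eqref{eq:TF} is feasible for every $\cA$. The set $\{\|\cA\|_{\TF}\le1\}$ is described by \eqref{eq:lmi} with $t=1$, so it is convex. The same description and compactness show that the minimum is attained. Absolute homogeneity is clear, so $\|\cdot\|_{\TF}$ is a norm.

Suppose that $\cA$ has tubal rank at most $r$ under $\bPhi$. Choose rank-$r$ orthogonal projectors with $P_l\cA(\phi_l)=\cA(\phi_l)$. The uniform distribution on the pairs $(\phi_l,P_l)$ is isotropic and satisfies $\sP\cA=\cA$. Taking $\cY=\cA$ gives $\|\cA\|_{\TF}\le\|\cA\|_F$. \qed

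\section*{Appendix B. Proof of Theorem \ref{thm:all}}

The assumption $\rho_0\le\rho\le1$ implies
\begin{equation}\label{eq:basic}
n\le\rho n_1n_2\le n_1n_2,\qquad\rho n\ge1,\qquad\rho_0\le\rho_*.
\end{equation}
In this appendix $\lesssim$ hides a factor $(\log n)^{O(1)}$. For a nonnegative random variable $X$, the statement $X\lesssim x$ refers to its $L^q$ norm for every $q=O(\log n)$. Such bounds are preserved under products of boundedly many variables and maxima of $n^{O(1)}$ variables. By Markov's inequality they also hold pointwise, up to a constant, outside an event of probability $n^{-20}$.

\subsection*{Sampling Scheme}

For an entry $e=(i,j,k)$, let $\chi_e=1$ on $\Gamma$, $\chi_e=-1$ on $\Lambda$, and $\chi_e=0$ otherwise. Then $\E\chi_e=\delta\rho$. Put
\[
\Xi(\Delta)=\Big|\sum_e(\chi_e-\delta\rho)|\Delta_e|\Big|,\qquad f(\cL)=\|\cL\|_{\TF}+\lambda\|\cP_\Omega(\cX-\cL)\|_1 .
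\]
Problem \eqref{eq:prog} amounts to minimizing $f$. The triangle inequality, applied entry by entry, gives
\begin{equation}\label{eq:obj}
f(\cL_0+\Delta)-f(\cL_0)\ge\|\cL_0+\Delta\|_{\TF}-\|\cL_0\|_F+\lambda\big(\delta\rho\|\Delta\|_1-\Xi(\Delta)-2\|\cP_\Gamma\cZ\|_1\big).
\end{equation}
The values of $\cE_0$ do not appear on the right. Let $\cW$ be a tensor with independent entries equal to $1$ or $-1$ with probability $\rho/2$ each, and to $0$ otherwise.

\begin{lemma}\label{lem:contr}
For every fixed bounded set $\mathfrak S$ of tensors and every $q\ge1$,
\[
\Big\|\sup_{\Delta\in\mathfrak S}\Xi(\Delta)\Big\|_{L^q}\le2\pi\Big\|\sup_{\Delta\in\mathfrak S}|\ip{\cW}{\Delta}|\Big\|_{L^q}.
\]
\end{lemma}

\begin{proof}
Symmetrization replaces $\chi_e-\delta\rho$ by $\cW_e$ at the cost of a factor $2$. For $x\in\C$ we have $|x|=\frac\pi2\E_\theta|\re(\theta x)|$, with $\theta$ uniform on the unit circle. Move $\E_\theta$ outside the supremum and the norm. Conditionally on the support of $\cW$, the contraction principle \cite[Theorem 4.12]{LT} replaces $|\re(\theta\Delta_e)|$ by $\re(\theta\Delta_e)$ at the cost of another factor $2$. Finally, $|\sum_e\cW_e\re(\theta\Delta_e)|\le|\ip{\cW}{\Delta}|$.
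\end{proof}

\subsection*{Useful Lemmas}

We use three standard inequalities for matrices of size $n^{O(1)}$. Let $F_e$ be fixed matrices and $\nu^2=\max\{\|\sum F_eF_e^H\|,\|\sum F_e^HF_e\|\}$. Let $g_e$ be independent standard Gaussians, and let $X_i$ be independent positive semidefinite matrices. Then
\begin{align}
\Big\|\sum g_eF_e\Big\|&\lesssim\nu,\label{eq:gauss}\\
\Big\|\sum\cW_eF_e\Big\|&\lesssim\sqrt\rho\,\nu+\max_e\|F_e\|,\label{eq:bern}\\
\Big\|\sum X_i\Big\|&\lesssim\Big\|\sum\E X_i\Big\|+\big\|\max_i\|X_i\|\big\|_{L^q}.\label{eq:psd}
\end{align}
The first two are the integrated forms of \cite[Theorems 1.5 and 1.6]{Tropp}, and the third is \cite[Theorem A.1]{CGT}.

\begin{lemma}\label{lem:sos}
There are random variables $a\lesssim\rho\sqrt{n_1n_2n}$ and $b\lesssim\rho n\sqrt{n_3}$ such that
\[
a^2\|v\|^4-\|\cW(v)\cW(v)^H\|_F^2\qquad\text{and}\qquad b\|x\|^2\|v\|^2-\|x^H\cW(v)\|^2
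\]
are sums of squares in $v\in\C^{n_3}$ and $x\in\C^{n_1}$. In particular,
\begin{equation}\label{eq:ab}
\min\{a\sqrt r,\ br\}\lesssim\rho\rho_*n_1n_2 .
\end{equation}
\end{lemma}

\begin{proof}
We first describe how to iterate \eqref{eq:bern}, following \cite{HP,BLNH}. Consider a matrix that is multilinear in a bounded number of disjoint blocks of $\cW$. The number $\nu$ is the larger of the norms of the block row and the block column formed by the $F_e$. So one application of \eqref{eq:bern} removes one factor $\cW_{ijk}$ in one of three ways. The triple $(i,j,k)$ is appended to the row index, with weight $\sqrt\rho$. Or it is appended to the column index, with the same weight. Or it is frozen at a fixed value, with weight $1$. For the matrices below, removing all factors leaves a direct sum of all-ones matrices and a zero matrix. Its norm is at most the square root of the product of the ranges of the unfrozen indices that occur on one side only.

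\emph{The first polynomial.} With $X=\cW(v)$,
\[
\|XX^H\|_F^2=\sum_{i,i',j,j'}X_{ij}\bar X_{i'j}X_{i'j'}\bar X_{ij'}.
\]
The terms with $i\ne i'$ and $j\ne j'$ form a quadratic form in $v\otimes v$, with the real symmetric matrix
\[
K_{(k_1,k_3),(k_2,k_4)}=\sum_{i\ne i',\,j\ne j'}\cW_{ijk_1}\cW_{i'jk_2}\cW_{i'j'k_3}\cW_{ij'k_4}.
\]
For uniformly random sets $I,J$, this matrix is $16$ times the average of the sum restricted to $i\in I$, $i'\notin I$, $j\in J$, $j'\notin J$. In the restricted sum the four factors come from disjoint blocks, so the rule above applies. The factors form a cycle, and the cases are as follows.
\begin{itemize}
\item No factor is frozen, and the weight is $\rho^2$. The norm is at most $N$ if all four triples go to one side, and at most $\sqrt{n_1n_2}\,n_3^{3/2}$ if exactly three do. It is at most $\max\{n_1,n_2\}n_3$ if they split into adjacent pairs, and at most $n_3^2$ if they alternate. By \eqref{eq:basic}, all these numbers are at most $N$.
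\item One factor is frozen. The weight is $\rho^{3/2}$ and the norm is at most $\max\{\sqrt{n_1n_2}\,n_3,\,n_3^{3/2}\}=\sqrt{n_1n_2}\,n_3$.
\item Two, three or four factors are frozen. The contributions are at most $\rho n$, $\sqrt{\rho n}$ and $1$.
\end{itemize}
By \eqref{eq:basic}, $\|K\|\lesssim\rho^2n_1n_2n$.

The terms with $i=i'$ form the quadratic form of $\sum_i\Sigma_i\otimes\Sigma_i$. Here $\Sigma_i=\sum_jy_{ij}y_{ij}^T$, and $y_{ij}=\cW(i,j,:)$ is a tube. By \eqref{eq:bern}, $\|\Sigma_i\|\lesssim\rho n$. A tube $y$ satisfies $\E yy^T=\rho I$ and $\|\E(yy^T\otimes yy^T)\|\le\rho^2(n_3+2)+\rho$. Hence
\[
\|\E(\Sigma_i\otimes\Sigma_i)\|\le\rho^2n_2^2+n_2\big(\rho^2(n_3+2)+\rho\big)\le5\rho^2n_2n .
\]
Now \eqref{eq:psd} gives $\|\sum_i\Sigma_i\otimes\Sigma_i\|\lesssim\rho^2n_1n_2n$. The terms with $j=j'$ are treated in the same way. The terms counted twice add up to $\sum|X_{ij}|^4$, which is a sum of squares. We may therefore take $a^2$ to be the sum of the three spectral norms.

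\emph{The second polynomial.} We use the same kind of rearrangement as in \cite{BM}. The polynomial $\|x^H\cW(v)\|^2$ is a quadratic form in $x\otimes v$ with matrix
\[
K'_{(i,k'),(i',k)}=\sum_j\cW_{ijk}\cW_{i'jk'}.
\]
Its blocks with $i=i'$ are the $\Sigma_i$. For the rest, restrict to $i\in I$, $i'\notin I$ as before. Two triples on the same side contribute $\rho\sqrt N$. Triples on opposite sides contribute at most $\rho n$, and the cases with a frozen factor at most $\sqrt{\rho n}$. Thus $b=\|K'\|\lesssim\rho n\sqrt{n_3}$. The bound \eqref{eq:ab} follows from \eqref{eq:par}.
\end{proof}

Applying the second part of the lemma to the columns of $P$ gives, for any $v$ linear in $w$,
\begin{equation}\label{eq:bP}
\|P\cW(v)\|_F^2\preceq br\|v\|^2 .
\end{equation}

\subsection*{Proof of the Theorem}

By Cauchy--Schwarz and Lemma \ref{lem:sos},
\[
\pE\|P\cW(w)\|_F^2=\pE\ip{P}{\cW(w)\cW(w)^H}\le a\sqrt r .
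\]
Together with \eqref{eq:bP} and \eqref{eq:iso}, this gives $\ip{\cW}{\sP\cW}\le n_3\min\{a\sqrt r,br\}$ for every isotropic $\pE$. If $\Delta=\sP\cY$ is an optimal representation in \eqref{eq:TF}, then $|\ip{\cW}{\Delta}|\le\ip{\cW}{\sP\cW}^{1/2}\|\Delta\|_{\TF}$. By \eqref{eq:ab} and Lemma \ref{lem:contr},
\[
\sup_{\|\Delta\|_{\TF}\le1}\Xi(\Delta)\lesssim\sqrt{\rho\rho_*N}.
\]
If $C_1$ is large enough, then with probability at least $1-n^{-10}$ we have $\lambda\Xi(\Delta)\le\|\Delta\|_{\TF}$ for all $\Delta$. This event does not depend on $\cL_0$, $\cE_0$ or $\cZ$. For $\Delta=\widehat\cL-\cL_0$ we have $\|\Delta\|_{\TF}\le\|\widehat\cL\|_{\TF}+\|\cL_0\|_F$, so \eqref{eq:obj} yields
\[
0\ge-2\|\cL_0\|_F+\lambda\delta\rho\|\Delta\|_1-2\lambda\|\cP_\Gamma\cZ\|_1 .
\]
Substituting the value of $\lambda$ proves the theorem. \qed

\section*{Appendix C. Proof of Theorem \ref{thm:exact}}

In this appendix $\lesssim$ hides a factor $(\mu\log n)^{O(1)}$, whose exponent does not depend on $C_2$. The solutions of \eqref{eq:prog} scale with the data, so we normalize $\cL_0$ as in Definition \ref{def:reg}. Then
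\begin{equation}\label{eq:size}
\|\cL_0\|_F\le\sqrt{\mu rn_3},\qquad\|\cL_0\|_\infty\le\mu\|\cL_0\|_F/\sqrt N .
\end{equation}

\subsection*{The Tangent Space}

Let $T_l=\{P_lX+X'Q_l\}$ be the tangent space at $M_l$ to the matrices of rank $r$. To account for changes of the transform, we enlarge it:
\[
T_l^+=T_l+\operatorname{span}\{M_1,\dots,M_{n_3}\},\qquad T=\{\cA:\ \cA(\phi_l)\in T_l^+\text{ for all }l\}.
\]
Then $\cL_0\in T$ and $\dim T_l^+\le3rn$. We write $\cP$ with a subscript for the orthogonal projection onto a subspace, and put $\cW^\perp=\cW-\cP_T\cW$.

\begin{lemma}\label{lem:lin}
We have $\|\cP_T\cW\|_\infty\lesssim\sqrt{\rho\rho_0}$, $\max_l\|\cW^\perp(\phi_l)\|\lesssim\sqrt{\rho n}$, and
\[
\max_l\sup_{\|v\|=1}\Big(\|(\cP_T\cW)(v)\|_F+\|P_l\cW(v)\|_F+\|\cW(v)Q_l\|_F\Big)\lesssim\sqrt{\rho rn}.
\]
\end{lemma}

\begin{proof}
Let $v\perp\phi_l$ be a unit vector. Evaluate \eqref{eq:sep} at $w=(\phi_l+tv)/\sqrt{1+t^2}$ and at the projector $P$ that minimizes the residual. As $t\to0$,
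\[
\res=t^2\|\cP_{T_l^\perp}\cL_0(v)\|_F^2+o(t^2),\qquad\dev\ge rt^2+o(t^2).
\]
Hence $\|\cP_{T_l^\perp}\cL_0(v)\|_F^2\ge r\|v\|^2/\mu$ for all $v\perp\phi_l$.

Write $X\in T_l^+$ with $\|X\|_F=1$ as $X=X_0+\cL_0(v)$, where $X_0\in T_l$ and $v\perp\phi_l$. Then $\|v\|^2\le\mu/r$, and $\|X_0\|_F\le1+\mu$ by \eqref{eq:frame}. By \eqref{eq:inc},
\[
|X_{ij}|\le(1+\mu)\sqrt{2\mu r/m}+\sqrt{n_3}\,\|\cL_0\|_\infty\|v\|\lesssim\sqrt{\rho_0}.
\]
The diagonal entry of $\cP_T$ at $(i,j,k)$ is $\sum_l|\bPhi_{lk}|^2\|\cP_{T_l^+}(e_ie_j^T)\|_F^2\lesssim\rho_0$. Since $\cP_T$ is an orthogonal projection, the same bound holds for all its entries and its squared row norms. The scalar case of \eqref{eq:bern} gives $\|\cP_T\cW\|_\infty\lesssim\sqrt{\rho\rho_0}+\rho_0$, which proves the first claim.

For the other claims we apply \eqref{eq:bern} to linear images of $\cW$ that do not increase the Frobenius norm, so that $\|F_e\|\le1$. The number $\nu$ does not depend on the orthonormal basis of the tensor space, and we compute it in the basis $e_ie_j^T\otimes\bar\phi_l$.

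For $\cW(\phi_l)$ we get $\nu^2\le n$. For $(\cP_{T_l^+}-\cP_{T_l})\cW(\phi_l)$, regarded as a vector, we get $\nu^2\le n_3$. The second claim follows from
\[
\cW^\perp(\phi_l)=(I-P_l)\cW(\phi_l)(I-Q_l)-(\cP_{T_l^+}-\cP_{T_l})\cW(\phi_l).
\]
Finally, let $\Pi_1,\dots,\Pi_{n_3}$ be orthogonal projections of rank at most $3rn$ on $\C^{n_1\times n_2}$. The matrix with columns $\operatorname{vec}\Pi_k\cW(\phi_k)$ has
\[
\nu^2=\max\Big\{\Big\|\sum_k\Pi_k\Big\|,\ \max_k\operatorname{rank}\Pi_k\Big\}\le3rn .
\]
Each of the three suprema in the last claim is the norm of such a matrix.
\end{proof}

\subsection*{Subgradients of the Transform-Free Norm}

Define
\[
h(\cA)=\|\cA\|_{\TF}-\frac{\re\ip{\cL_0}{\cA}}{\|\cL_0\|_F}.
\]
By Lemma \ref{lem:norm}, $h\ge0$ and $h(\cL_0)=0$. Thus $\cL_0/\|\cL_0\|_F$ is a subgradient of the norm at $\cL_0$. The next lemma shows that it remains one after a small multiple of $\cW^\perp$ is added.

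\begin{lemma}\label{lem:subgrad}
There is a random variable $\zeta\lesssim\sqrt{\rho\rho_*N}$ such that $|\ip{\cW^\perp}{\cA}|\le\zeta\,h(\cA)$ for all $\cA$.
\end{lemma}

\begin{proof}
Both sides are positively homogeneous, so assume $\|\cA\|_{\TF}=\|\cL_0\|_F$. Take optimal $\pE$ and $\cY$ in \eqref{eq:TF}, and put $M=P\cY(w)$. Then $PM=M$ and $\cA=n_3\pE[M\otimes\bar w]$. By \eqref{eq:iso},
\begin{equation}\label{eq:u}
u:=\pE\|M-\cL_0(w)\|_F^2=\frac{2\|\cL_0\|_F\,h(\cA)}{n_3}.
\end{equation}
Since $(I-P)M=0$, we have $\res\preceq\|M-\cL_0(w)\|_F^2$. Let $R_l=M-z_lM_l=(M-\cL_0(w))+\cL_0(v_l)$. Conditions \eqref{eq:sep} and \eqref{eq:frame} and the identity $\sum_lp_l=1$ give
\begin{equation}\label{eq:devu}
\pE\dev\le\mu u,\qquad\pE\sum_lp_l\|R_l\|_F^2\le2u+2\mu\,\pE\dev\le4\mu^2u .
\end{equation}

We now expand around each row of $\bPhi$. By the definition of $T$, the matrix $\cW^\perp(w)$ is orthogonal to every $M_l$, and
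\[
P_l\cW^\perp(\phi_l)=0,\qquad\cW^\perp(\phi_l)Q_l=0 .
\]
Also $(I-P)R_l=-z_l(I-P)M_l=(I-P)R_lQ_l$. Therefore, for every $l$,
\[
\ip{\cW^\perp(w)}{M}=\ip{\cW^\perp(w)}{PR_l+(I-P)R_lQ_l}=\ip{Y_l}{R_l},
\]
where
\[
Y_l=P\cW^\perp(v_l)+z_l(P-P_l)\cW^\perp(\phi_l)+(I-P)\cW^\perp(v_l)Q_l .
\]
Both $Y_l$ and $R_l$ are first-order quantities near the $l$-th row, which is the point of the expansion. Using $\cW^\perp=\cW-\cP_T\cW$,
\[
\|Y_l\|_F^2\preceq6\|P\cW(v_l)\|_F^2+3\|\cW^\perp(\phi_l)\|^2d_l+6\|\cW(v_l)Q_l\|_F^2+12\|(\cP_T\cW)(v_l)\|_F^2 .
\]
The last three terms are controlled by Lemma \ref{lem:lin}. For the first we have \eqref{eq:bP}, and also, by Lemma \ref{lem:sos} and $s_l^2\preceq s_l$,
\begin{align*}
\|P\cW(v_l)\|_F^2&=\ip{P-P_l}{\cW(v_l)\cW(v_l)^H}+\|P_l\cW(v_l)\|_F^2\\
&\preceq\frac{a}{2\sqrt r}(d_l+rs_l)+\|P_l\cW(v_l)\|_F^2 .
\end{align*}
Consequently $\|Y_l\|_F^2\preceq\omega^2(d_l+rs_l)$ for all $l$, where $\omega$ does not depend on $\cA$. By \eqref{eq:ab} and \eqref{eq:basic},
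\[
\omega^2\lesssim\rho n+\rho\rho_*n_1n_2/r\le2\rho\rho_*n_1n_2/r .
\]
Average the expansions with the weights $p_l$, and apply Cauchy--Schwarz and \eqref{eq:devu}:
\[
|\ip{\cW^\perp}{\cA}|=n_3\Big|\pE\sum_lp_l\ip{Y_l}{R_l}\Big|\le n_3\,(\omega^2\mu u)^{1/2}(4\mu^2u)^{1/2}=4\mu^{3/2}\omega\|\cL_0\|_F\,h(\cA).
\]
By \eqref{eq:size}, $\zeta=4\mu^{3/2}\omega\|\cL_0\|_F$ has the required size.
\end{proof}

\subsection*{Proof of the Theorem}

Put $\psi(\Delta)=\delta\rho\|\Delta\|_1+h(\cL_0+\Delta)/\lambda$. Since $\cL_0\in T$, Lemma \ref{lem:subgrad} gives
\[
|\ip{\cW}{\Delta}|\le\|\cP_T\cW\|_\infty\|\Delta\|_1+\zeta\,h(\cL_0+\Delta).
\]
By Lemma \ref{lem:lin}, \eqref{eq:par} and \eqref{eq:rate},
\[
\sup_{\Delta\ne0}\frac{|\ip{\cW}{\Delta}|}{\psi(\Delta)}\le\frac{\|\cP_T\cW\|_\infty}{\delta\rho}+\lambda\zeta\lesssim\frac1\Theta .
\]
Apply Lemma \ref{lem:contr} to the fixed bounded set $\{\Delta/\psi(\Delta):\Delta\ne0\}$. If $C_2$ is large enough, then with probability at least $1-n^{-10}$ we have $\Xi(\Delta)\le\psi(\Delta)/4$ for all $\Delta$.

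Next, $\lambda\delta\rho\sqrt N\ge\Theta\ge4\mu$ by \eqref{eq:rate}. So \eqref{eq:size} gives
\[
\|\cL_0+\Delta\|_{\TF}-\|\cL_0\|_F=h(\cL_0+\Delta)+\frac{\re\ip{\cL_0}{\Delta}}{\|\cL_0\|_F}\ge h(\cL_0+\Delta)-\frac{\lambda\delta\rho}4\|\Delta\|_1 .
\]
Substituting both estimates into \eqref{eq:obj} and using $h\ge0$,
\begin{equation}\label{eq:sharp}
f(\cL_0+\Delta)-f(\cL_0)\ge\frac{\lambda\delta\rho}2\|\Delta\|_1-2\lambda\|\cP_\Gamma\cZ\|_1 .
\end{equation}
This proves the error bound. When $\cZ=0$ it forces $\cL=\cL_0$, and hence $\cE=\cE_0$.

It remains to recover $\bPhi$. The pseudo-expectation found by Algorithm \ref{alg} is optimal in \eqref{eq:TF} for $\cA=\cL_0$. By \eqref{eq:u} and \eqref{eq:devu}, $\pE\dev=0$. Hence $\pE|z_k\bar z_l|^2=0$ for $k\ne l$. By Cauchy--Schwarz, $\pE[z_k\bar z_lz_{k'}\bar z_{l'}]=0$ unless the four indices agree, while $\pE p_l^2=\pE p_l=1/n_3$. Therefore
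\[
n_3\,\pE\big[|g^Hw|^2ww^H\big]=\sum_l|g^H\phi_l|^2\phi_l\phi_l^H .
\]
Almost surely the eigenvalues are distinct, so the eigenvectors are the $\phi_l$ up to phases. \qed

\section*{Appendix D. Proof of Theorem \ref{thm:smooth}}

Now $\lesssim$ hides a factor $\kappa^{O(1)}$ whose exponent does not depend on $C_3$. For polynomials, $f\lesssim g$ means $f\preceq\kappa^{O(1)}g$. Taking $C_3$ large in \eqref{eq:eps} lets us absorb terms that carry a factor $\sqrt\epsilon$. Write
\[
U_l=U_l^0+\sigma B_l,\qquad V_l=V_l^0+\sigma G_l,\qquad M_l=U_lV_l^H .
\]
We will test $\cL_0$ against a tensor built from the perturbations alone:
\[
H_l=B_lG_l^T,\qquad\cH=\sum_lH_l\otimes\bar\phi_l .
\]

\subsection*{Probabilistic Estimates}

\begin{lemma}\label{lem:prob}
With probability at least $1-n^{-10}$, each $M_l$ has rank $r$, condition \eqref{eq:inc} holds with $\mu\lesssim1$, and the following hold for all $l$.
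\begin{enumerate}
\item[(a)] $\|G_l\|\le2$, $\|M_l\|\le9$, $\sigma_r(M_lG_l)\gtrsim1$, and $\|P_k-P_l\|_F^2\gtrsim r$ for $k\ne l$. Here $\sigma_r$ is the $r$-th singular value.
\item[(b)] $\|\cL_0(v)\|_F^2+\|\cH(v)\|_F^2\lesssim r\|v\|^2\lesssim\re\ip{\cH(v)}{\cL_0(v)}$ for all $v$.
\item[(c)] $\|\cL_0(v)G_l\|_F^2+\|P_l\cH(v)\|_F^2\lesssim\epsilon r\|v\|^2$ for all $v\perp\phi_l$.
\item[(d)] $\|\sum_{k\ne k'}A_{kk'}H_kH_{k'}^T\|_F^2\lesssim\epsilon r\|A\|_F^2$ for all $A\in\C^{n_3\times n_3}$.
\item[(e)] The matrices $E_k=B_kB_k^T-(r/n_1)I$ satisfy $\sum_k|\ip{E_k}{X}|^2\lesssim r\|X\|_F^2$ for all $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The usual bounds on the singular values of Gaussian matrices \cite[Chapter 4]{Ver} give $\|B_l\|,\|G_l\|\le2$ and
\begin{equation}\label{eq:near}
\|B_l^TU_l-\sigma I\|+\|V_l^HG_l-\sigma I\|+\max_{k\ne l}\|P_kB_l\|\lesssim\sqrt\epsilon .
\end{equation}
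Hence the singular values of $U_l$ and $V_l$ lie in $[\sigma/4,3]$, and $\sigma_r(M_lG_l)\ge\sigma^2/8$. Moreover
\[
\|P_lB_l\|_F\ge\tfrac13\|U_l^HB_l\|_F\ge\tfrac16\sigma\sqrt r,\qquad\|P_kB_l\|_F\lesssim\sqrt{\epsilon r}\quad(k\ne l).
\]
This proves (a). The squared row norms of $U_l$ and $V_l$ are $\lesssim r/n_1$ and $\lesssim r/n_2$, which gives the first two bounds in \eqref{eq:inc}. For the third, use
\begin{equation}\label{eq:split}
M_l=U_l^0(V_l^0)^H+\sigma B_l(V_l^0)^H+\sigma U_lG_l^T .
\end{equation}
The contributions of the last two terms to an entry of $\cL_0$ are centered Gaussians, the latter conditionally on the $B_l$. Their variances are $\lesssim r/(n_1n_2)$, because the columns of $\bPhi$ are unit vectors.

For (b)--(d) we use \eqref{eq:gauss} in the following form. A centered Gaussian linear map $F$ satisfies $\|F\|^2\lesssim\nu_1+\nu_2$, where
\[
\nu_1=\sup_{\|x\|=1}\E\|Fx\|^2,\qquad\nu_2=\sup_{\|y\|=1}\E\|F^Hy\|^2 .
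\]
In the table, $J$ is a fixed set of slice indices and matrices carry the Frobenius norm. Each map is Gaussian in the listed variables, conditionally on all others. The variances, given up to $\lesssim$, follow from the identities $\E\|XG_lY\|_F^2=\|X\|_F^2\|Y\|_F^2/n_2$ and $\E|\ip{X}{G_l}|^2=\|X\|_F^2/n_2$ and their analogues for $B_l$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllll}
\toprule
&map&Gaussian in&$\nu_1$&$\nu_2$\\
\midrule
1&$x\mapsto\sum_kx_kU_kG_k^T$ and $x\mapsto\sum_kx_kH_k$&all $G_k$&$r$&$n_3/m$\\
2&$x\mapsto\sum_kx_kB_k(V_k^0)^H$&all $B_k$&$r$&$n_3/m$\\
3&$x\mapsto\sum_{k\ne l}x_kM_kG_l$&$G_l$&$r^2/m$&$n_3/m$\\
4&$x\mapsto\sum_{k\ne l}x_kP_lH_k$&$B_k$, $k\ne l$&$r^2/m$&$n_3/m$\\
5&$x\mapsto\big(\sum_{k\notin J}x_k\ip{H_l}{M_k}\big)_{l\in J}$&$B_l$, $l\in J$&$rn_3/m$&$rn_3/m$\\
6&$A\mapsto\sum_{k\notin J,\,l\in J}A_{kl}H_kG_lB_l^T$&$G_l$, $l\in J$&$r^2/m$&$r^2/m$\\
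\bottomrule
\end{tabular}
\end{center}
Rows 1 and 2, with \eqref{eq:split} and the assumption on $\cB$, give the upper bound in (b). That bound is used to compute $\nu_1$ in rows 3, 5 and 6. For $\nu_2$ in row 6 we use
\[
\frac1{n_2}\sum_{k,l}\|H_k^TYB_l\|_F^2\lesssim\frac{\|Y\|_F^2}{n_2}\Big\|\sum_kB_kB_k^T\Big\|^2,\qquad\Big\|\sum_kB_kB_k^T\Big\|\lesssim1+\frac{rn_3}{n_1}\lesssim r .
\]
Rows 3 and 4 give (c). A sum over pairs of distinct indices is four times the average, over uniformly random $J$, of the sum over $k\notin J$, $l\in J$. By Minkowski's inequality, row 6 thus gives (d). In the same way, row 5 shows that the off-diagonal part of the matrix $(\ip{H_l}{M_k})$ has norm $\lesssim\sqrt{rn_3/m}\le\sqrt\epsilon\,r$. Its diagonal entries are $\tr(B_l^TU_lV_l^HG_l)$, and their real parts are at least $\sigma^2r/2$ by \eqref{eq:near}. This completes (b).

Finally, $\|E_k\|_F^2\lesssim r$. For $k\ne l$ and given $E_l$, the variable $\ip{E_k}{E_l}$ is a centered quadratic Gaussian polynomial with variance $2r\|E_l\|_F^2/n_1^2$. Hence $|\ip{E_k}{E_l}|\lesssim r/n_1$. The absolute row sums of the Gram matrix of the $E_k$ are therefore $\lesssim r+n_3r/n_1\lesssim r$, which proves (e).
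\end{proof}

Part (b) and Cauchy--Schwarz give \eqref{eq:frame} with $\mu\lesssim1$. It remains to prove \eqref{eq:sep} on the event of Lemma \ref{lem:prob}.

\subsection*{The Separation Certificate}

Parts (b)--(e) are inequalities between Hermitian forms, so they remain valid as sum-of-squares inequalities when polynomials are substituted. We also use the following facts, for matrix polynomials $X,Y$ and real $t>0$:
\[
\|X\|_F^2=\|PX\|_F^2+\|(I-P)X\|_F^2,\qquad2\re\ip XY\preceq t\|X\|_F^2+t^{-1}\|Y\|_F^2,\qquad0\preceq p_l\preceq1 .
\]
Since $\tr P=\tr P_l=r$, we have $d_l=2\|(I-P)P_l\|_F^2\preceq2r$. Put
\[
S=\res+\sqrt\epsilon\,\dev .
\]
We will show that $\dev\lesssim S$.

\emph{Step 1: two coordinates of $w$ cannot both be large.} By (a), $d_l\lesssim\|(I-P)M_lG_l\|_F^2$ and $\|(I-P)M_l\|_F^2\lesssim d_l$. The identity
\[
z_l(I-P)M_lG_l=(I-P)\cL_0(w)G_l-(I-P)\cL_0(v_l)G_l
\]
and (c) give $p_ld_l\lesssim\res+\epsilon rs_l$. Since $\cL_0(v_l)=\cL_0(w)-z_lM_l$, it follows that
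\begin{equation}\label{eq:s1}
\|(I-P)\cL_0(v_l)\|_F^2\lesssim\res+p_ld_l\lesssim\res+\epsilon rs_l .
\end{equation}
For $k\ne l$, the vector $v_l-z_k\phi_k$ is orthogonal to $\phi_k$ and has squared norm $s_l-p_k\preceq s_l$. Also
\[
z_k(I-P)M_kG_k=(I-P)\cL_0(v_l)G_k-(I-P)\cL_0(v_l-z_k\phi_k)G_k .
\]
By \eqref{eq:s1} and (c), the bound $p_kd_k\lesssim\res+\epsilon rs_l$ therefore holds for all $k$ and $l$. Multiply it by $p_l$ and sum over $l$:
\begin{equation}\label{eq:s2}
p_kd_k\lesssim S\qquad\text{for every }k.
\end{equation}
For $k\ne l$, part (a) gives $r\lesssim\|P_k-P_l\|_F^2\preceq2d_k+2d_l$. Hence
\begin{equation}\label{eq:s3}
rp_kp_l\lesssim p_kd_k+p_ld_l\lesssim S\qquad(k\ne l).
\end{equation}

\emph{Step 2: $w$ cannot be spread over many small coordinates.} By (b),
\[
rs_l\lesssim\re\ip{\cH(v_l)}{(I-P)\cL_0(v_l)}+\re\ip{P\cH(v_l)}{\cL_0(v_l)}.
\]
Split each product by the weighted inequality above, giving a small weight to $\|\cH(v_l)\|_F^2$ and $\|\cL_0(v_l)\|_F^2$. These two terms are absorbed by the upper bound in (b), and we obtain
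\begin{equation}\label{eq:s4}
rs_l\lesssim\|(I-P)\cL_0(v_l)\|_F^2+\|P\cH(v_l)\|_F^2 .
\end{equation}
Write $\cH(v_l)\cH(v_l)^H=\sum_{k\ne l}p_kH_kH_k^T+O_l$, where $O_l$ collects the terms with two distinct indices. By (d), $\|O_l\|_F^2\lesssim\epsilon rs_l^2\preceq\epsilon rs_l$. By (c), $\ip{P_l}{O_l}\preceq\|P_l\cH(v_l)\|_F^2\lesssim\epsilon rs_l$. Therefore
\begin{equation}\label{eq:s5}
\ip{P}{O_l}=\ip{P-P_l}{O_l}+\ip{P_l}{O_l}\lesssim\sqrt\epsilon\,(d_l+rs_l).
\end{equation}
Define the squares $c_k=\ip{E_k}{P}^2/r^2$. By (e), $\sum_kc_k\lesssim1$. For any $\eta>0$,
\begin{equation}\label{eq:s6}
\ip{P}{H_kH_k^T}\preceq4\|PB_k\|_F^2=4\Big(\frac{r^2}{n_1}+\ip{E_k}{P}\Big)\preceq r\Big(4\epsilon+2\eta+\frac{2c_k}\eta\Big).
\end{equation}
Insert \eqref{eq:s1}, \eqref{eq:s5} and \eqref{eq:s6} into \eqref{eq:s4}. Take $\eta=\kappa^{-c}$ with a large absolute constant $c$, and absorb the small multiples of $rs_l$. This gives
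\begin{equation}\label{eq:s7}
rs_l\lesssim\res+\sqrt\epsilon\,d_l+r\sum_{k\ne l}c_kp_k .
\end{equation}

\emph{Step 3: combining the two bounds.} Multiply \eqref{eq:s7} by $p_l$ and use \eqref{eq:s3}. For every $l$,
\begin{equation}\label{eq:s8}
rp_ls_l\lesssim S+\sum_{k\ne l}c_k\,rp_kp_l\lesssim S .
\end{equation}
Multiply \eqref{eq:s7} by $p_l$ again, but now sum over $l$. Since $\sum_{l\ne k}p_l=s_k$, the bound \eqref{eq:s8} yields
\[
r\sum_lp_ls_l\lesssim S+\sum_kc_k\,rp_ks_k\lesssim S .
\]
Finally, by \eqref{eq:s2} and $d_l\preceq2r$,
\[
\sum_lp_ld_l=\sum_lp_l\,(p_ld_l)+\sum_lp_ls_ld_l\lesssim S .
\]
Adding the last two bounds gives $\dev\lesssim\res+\sqrt\epsilon\,\dev$, and hence $\dev\lesssim\res$.

The derivations of \eqref{eq:s1} and \eqref{eq:s7} have degree $4$, and those of \eqref{eq:s2} and \eqref{eq:s3} have degree $6$. Each of the two multiplications by $c_k$ adds $2$, so the certificate has degree at most $12$. This proves \eqref{eq:sep} with $\mu\lesssim1$, and the theorem follows for large $C_3$. \qed

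\end{document}
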